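# Nearly tight bounds on the Chvátal rank of multivariate decision tree formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ways in which a multivariate decision tree can route a dataset are the integer points of a polytope defined by flow equations and shattering inequalities. Michini and Zhou proved that, for data in general position, the shattering inequalities at the root are facets of the integer hull. We determine how far this formulation can be from its integer hull. Fix the number of features $p\ge 2$ and the depth $D\ge 1$. We prove that the worst-case Chvátal rank over datasets of $N$ points is $N^{3/2-1/(2p)}$, up to polylogarithmic factors. For planar data this is $N^{5/4}$, although there are only $O(N)$ variables. The lower bound is attained by datasets in general position, and it persists after adding every valid inequality with integer coefficients of size at most $2^{\kappa N/\log^2N}$, for a constant $\kappa>0$. The upper bound holds for every dataset and every formulation of the routings inside the unit cube.

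**Keywords:** multivariate decision tree · Chvátal rank · geometric discrepancy.

## 1 Introduction

A multivariate decision tree classifies a point by passing it through a sequence of hyperplane tests. Optimal trees of this kind are commonly computed by mixed-integer programming, with binary variables recording which nodes each datapoint visits. The convex hull $W_D$ of the routings that a tree of depth $D$ can realize is therefore a basic object, and its facets are natural cutting planes.

For a fixed number of features and a fixed depth, $W_D$ has polynomially many vertices. It also has an integer formulation with polynomially many constraints, all with coefficients $0$ and $\pm1$. One might hope that further combinatorial inequalities, or a moderate number of rounds of Chvátal–Gomory cuts, would turn this formulation into a complete description. We show that in the worst case even the two together fall short, and we determine the number of rounds needed up to polylogarithmic factors.

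*Related work.* Boutilier, Michini and Zhou [6] introduced the shattering inequalities. Michini and Zhou [13] proved that those at the root define facets of $W_D$ when the data are in general position. They also showed that facets of $W_1$ with at least two variables remain facets at every depth, and they noted that shattering inequalities do not describe $W_D$. We know of no earlier analysis of the Chvátal rank of this formulation.

The rank was introduced by Chvátal [8]. Chvátal, Cook and Hartmann [9] proved lower bounds for classical combinatorial formulations, and Bogart, Raymond and Thomas [4] obtained linear lower bounds for relaxations with $0,\pm1$ normals. Eisenbrand and Schulz [10] proved that every polytope in $[0,1]^\nu$ has rank $O(\nu^2\log\nu)$, which gives $O(N^2\log N)$ in our setting. Rothvoß and Sanità [14] constructed polytopes of rank $\Omega(\nu^2)$ from knapsack constraints whose coefficients are hard to approximate simultaneously. We adapt their method for the lower bound, and the scaling method of [10] for the upper bound.

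Our exponent comes from the discrepancy of $N$ points with respect to halfspaces in $\mathbb R^p$. In the worst case this is $\Theta(N^{1/2-1/(2p)})$, by results of Alexander [1] and Matoušek [11].

*Our contributions.* Fix $p\ge2$ and $D\ge1$. Our first main result (Theorem 2) gives datasets in general position for which the shattering formulation has rank
$$\Omega\big(N^{3/2-1/(2p)}/\log^3N\big).$$
The bound survives the addition of all valid inequalities with integer coefficients up to $2^{\kappa N/\log^2N}$. It therefore limits every extension of the facet results of [13] by inequalities with moderate coefficients.

Our second main result (Theorem 3) is that
$$O\big(N^{3/2-1/(2p)}\log^{3/2}N\big)$$
rounds suffice for every dataset and every formulation inside the unit cube. It follows from a general bound on the rank in terms of hereditary discrepancy.

The lower bound concerns the whole polytope on constructed datasets. It does not contradict the good computational behavior reported in [6].

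## 2 Problem setting

A dataset consists of distinct points $x^1,\dots,x^N\in\mathbb R^p$; class labels play no role here. An affine rescaling puts the points in $[0,1]^p$ without changing anything below. The dataset is in *general position* if any $p+1$ or fewer of its points are affinely independent. We write $[N]=\{1,\dots,N\}$. Throughout, $p\ge2$ and $D\ge1$ are fixed, and implicit constants may depend on them.

*Realizable routings.* The tree has branch nodes $\mathcal B=[2^D-1]$ and leaves $\mathcal L=\{2^D,\dots,2^{D+1}-1\}$. The children of $t$ are $2t$ and $2t+1$. The binary variable $w_{it}$ indicates that $x^i$ visits $t$, so that
$$\sum_{t\in\mathcal L}w_{it}=1\quad(i\in[N]),\qquad w_{it}=w_{i,2t}+w_{i,2t+1}\quad(i\in[N],\ t\in\mathcal B).\tag{1}$$
A routing is *realizable* if, at each branch node, the two sets sent to the children can be strictly separated by a hyperplane. Either set may be empty. Let $S_D$ be the set of realizable routings and let $W_D=\operatorname{conv}(S_D)$.

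Consider disjoint sets $I_L,I_R\subseteq[N]$ that index an inclusion-minimal inseparable pair of point sets. They give the *shattering inequalities*
$$\sum_{i\in I_L}w_{i,2t}+\sum_{i\in I_R}w_{i,2t+1}\le|I_L|+|I_R|-1\qquad(t\in\mathcal B).\tag{2}$$
Let $R_D$ be the polytope defined by (1), all inequalities (2), and $0\le w\le1$. Its integer points are exactly $S_D$ [6, 13].

A *split set* of the dataset is a set $\{(w_{i,t_i})_{i\in[N]}:w\in S_1\}\subseteq\{0,1\}^N$, for a fixed choice of $t_i\in\{2,3\}$. Different split sets of a dataset differ by complementing coordinates.

*Chvátal rank.* The closure $Q'$ of a rational polytope $Q$ is obtained by imposing $f^\top w\le\lfloor g\rfloor$ for every integer vector $f$ and every $g$ such that $f^\top w\le g$ is valid for $Q$. The closure is a rational polytope, and $E'=Q'\cap E$ for every face $E$ of $Q$ [15, Chapter 23]. We write $Q^{(k)}$ for the $k$-th iterated closure. The *rank* of $Q$ is the least $k$ for which $Q^{(k)}$ is the convex hull of the integer points of $Q$.

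When a finite set $S$ is understood, we write
$$\delta(f,w)=\max_{v\in S}f^\top v-f^\top w .$$

## 3 Preliminaries

The first lemma is a version of the argument of Rothvoß and Sanità [14]. It reduces a lower bound on the rank to a statement about integer vectors.

**Lemma 1.** *Let $S\subseteq\mathbb Z^\nu$ be finite, $\bar w\in\operatorname{conv}(S)$, $u\in\mathbb Z^\nu$, $\gamma\ge2$ and $T>2B>0$. Suppose that*

1. *$\bar w+\varepsilon u\notin\operatorname{conv}(S)$ for all $\varepsilon>0$;*
2. *$\delta(f,\bar w)\ge\gamma$ for all $f\in\mathbb Z^\nu$ with $B\le f^\top u\le T$.*

*Let $Q\supseteq S$ be a rational polytope defined by inequalities $f^\top w\le g$ with $f\in\mathbb Z^\nu$ and $f^\top u\le B$. Then $Q^{(k)}\neq\operatorname{conv}(S)$ for all $k\le\frac\gamma2\ln\frac{T}{2B}$.*

*Proof.* Put $w(\varepsilon)=\bar w+\varepsilon u$ and $\varepsilon_0=\gamma/(2B)$. If $f$ is integer and $0<f^\top u\le B$, some positive integer multiple of $f^\top u$ lies in $[B,2B]$. Condition 2 and homogeneity then give $\delta(f,\bar w)\ge\varepsilon_0f^\top u$. This inequality is trivial when $f^\top u\le0$. Hence
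$$f^\top w(\varepsilon)\le\max_{v\in S}f^\top v\qquad\text{if }f\in\mathbb Z^\nu,\ f^\top u\le B,\ 0\le\varepsilon\le\varepsilon_0.\tag{3}$$
In particular, $w(\varepsilon_0)\in Q$.

Suppose that $w(\varepsilon)\in Q^{(k)}$ with $\gamma/T\le\varepsilon\le\varepsilon_0$, and put $\varepsilon'=(1-1/\gamma)\varepsilon$. Any cut $f^\top w\le\lfloor g\rfloor$ for $Q^{(k)}$ is valid for $S$ and satisfies $\lfloor g\rfloor>f^\top w(\varepsilon)-1$. The point $w(\varepsilon')$ satisfies this cut in each of three cases.

- If $f^\top u\le B$, use (3).
- If $B<f^\top u\le\gamma/\varepsilon$, condition 2 gives $\varepsilon'f^\top u\le\gamma\le\delta(f,\bar w)$.
- If $f^\top u>\gamma/\varepsilon$, then $f^\top w(\varepsilon')<f^\top w(\varepsilon)-1$.

Thus $w(\varepsilon')\in Q^{(k+1)}$. Since $1-1/\gamma\ge e^{-2/\gamma}$, this step can be repeated the stated number of times. Condition 1 completes the proof. □

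We construct datasets in the dual space, where datapoints become halfspaces and branching rules become points. Given closed halfspaces $H_1,\dots,H_M$ of $\mathbb R^p$, the *pattern* $\chi(z)\in\{0,1\}^M$ records which of them contain $z$. A *weak pattern at $z$* is a binary vector that agrees with $\chi(z)$ in every coordinate $i$ with $z\notin\partial H_i$.

**Lemma 2.** *Let $\Sigma$ be a $p$-simplex, and let $\mathcal W$ be the set of weak patterns at points of $\Sigma$. Let $V$ be a finite subset of the interior of $\Sigma$ such that $\chi(V)$ is the vertex set of a face of $\operatorname{conv}(\mathcal W)$. For every $N\ge M+p+1$, some dataset of $N$ points in general position has a split set $S$ such that $\{(\chi(z),1,\dots,1):z\in V\}$ is the vertex set of a face of $\operatorname{conv}(S)$.*

*Proof.* Extend the list to $N$ halfspaces by adding the $p+1$ halfspaces that define $\Sigma$, and then halfspaces containing $\Sigma$ in their interior. Write $H_i=\{z:g_i^\top(z,1)\ge0\}$.

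Enlarge each halfspace slightly, and then perturb it generically by a much smaller amount. We obtain vectors $\tilde g_i$, as close to the $g_i$ as we wish, with these properties:

- for $z\in V$, the number $\tilde g_i^\top(z,1)$ is positive if $z\in H_i$ and negative otherwise;
- any $p+1$ of the $\tilde g_i$ are linearly independent;
- each $\tilde g_i$ is a nonzero multiple of some vector $(x^i,1)$.

The points $x^i$ are in general position. As $\zeta$ ranges over the vectors orthogonal to no $\tilde g_i$, the indicator vectors of the sets $\{i:\tilde g_i^\top\zeta>0\}$ form a split set $S$.

Consider the face of $\operatorname{conv}(S)$ on which the $p+1$ coordinates of $\Sigma$ equal one. Suppose that a binary vector belongs to this face along a sequence of perturbations tending to zero. A limit point of the corresponding unit vectors $\zeta$ satisfies the homogenized inequalities of $\Sigma$. It is therefore a positive multiple of some $(z,1)$ with $z\in\Sigma$, and the binary vector is a weak pattern at $z$ followed by ones.

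Hence, for a small enough perturbation, the vertices of this face lie in $\mathcal W\times\{\mathbf 1\}$ and include $\chi(V)\times\{\mathbf 1\}$. An objective that exposes $\chi(V)$ in $\mathcal W$ now exposes the required face. □

The next lemma encodes a sparse linear system in a face, with control on errors. Encoding other objects in faces is a familiar idea; see [2]. Here it must be done in fixed dimension and at linear cost. For a vector $f$ with at least $M$ coordinates, write
$$f[z]=\sum_{i\in[M]:\,z\in H_i}f_i .$$

**Lemma 3.** *Let $H_1,\dots,H_M$ be distinct closed halfspaces, some of which are designated as* walls. *Suppose that the set $Z$ of points lying in the largest number of walls is finite. Suppose that the boundary of each non-wall misses $Z$ and differs from all other boundaries. Let $\mathcal F$ be a set of linear forms, each a sum of at most three terms $\pm f_i$ with $i\in[M]$ (repetitions allowed), and each vanishing on the incidence vector of the walls.*

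*There is $C=C(p)$ such that, for every $N\ge M+C(|\mathcal F|+1)$, some dataset of $N$ points in general position has a split set $S$ and a nonempty face $F$ of $\operatorname{conv}(S)$ with the following properties.*

1. *If all forms in $\mathcal F$ vanish on $f\in\mathbb R^M$ and $f[z]$ is constant on $Z$, then $f$ extends to an objective in $\mathbb R^N$ that is constant on $F$.*
2. *Let $\varphi\in\mathcal F$, or let $\varphi(f)=f[z]-f[z']$ with $z,z'\in Z$. There is $w^\varphi\in F$ such that $|\varphi(f)|\le16\,\delta(f,w^\varphi)$ for all $f\in\mathbb R^N$.*

*Proof.* We add small parallelograms, called *sites*: one *hub* for each form, and one *terminal* for each term of each form.

*Step 1 (centers and wires).* Choose a nonconstant affine function $\ell$, negative on $Z$, whose level sets are parallel to no $\partial H_i$. Put $H_0=\{\ell\le0\}$ and $\Lambda=\{\ell=1\}$. Pick points $o_i\in\Lambda\cap\partial H_i$, and a point $o\in\Lambda$ on none of these boundaries. Let $\Sigma$ be a simplex containing these points and $Z$ in its interior. Call a set *remote* if it misses $\Sigma\cap H_0$. All hyperplanes close enough to $\Lambda$ are remote.

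For a terminal $j$ representing the term $\epsilon_jf_{i(j)}$, with $\epsilon_j=\pm1$, choose a center near $o_{i(j)}$ that lies on $\partial H_{i(j)}$ and on no other boundary hyperplane. Choose these centers distinct. Then choose the hub centers generically near $o$. The line joining the center of a terminal to the center of its hub contains no third center. We can therefore choose a remote hyperplane through these two centers and no other. We call it the *wire* of the terminal.

*Step 2 (sites).* Choose independent linear functions $\ell_1,\dots,\ell_p$ so close to the linear part of $\ell$ that their level sets through the centers are remote. Let $y_1,\dots,y_p$ be the dual basis. With a generic choice, each $\ell_l$ is injective on the centers, and none of $y_1,y_2,y_1\pm y_2$ is parallel to a wire or to any $\partial H_i$.

Let $G$ be the finite set of points at which each $\ell_l$ takes a value that it takes at some center. Choose one more linear function $\ell_0$, likewise close to the linear part of $\ell$, that is injective on $G$. Around each center fix a closed remote slab, bounded by level sets of $\ell_0$, that has this center in its interior and contains no other point of $G$.

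For a small $\varepsilon>0$, the four *corners* of a site form a translate of $\varepsilon\{0,y_1,y_2,y_1+y_2\}$ within distance $O(\varepsilon)$ of its center. Give the corners signs, with adjacent corners having opposite signs. Let $\sigma_j(H)$ be the sum of the signs of the corners of site $j$ that lie in $H$. As a halfspace parallel to a wire sweeps across a site, this sum takes both values $1$ and $-1$.

Place terminal $j$ so that exactly one corner lies in $H_{i(j)}$, and give that corner the sign $+$. This corner is on the boundary if $H_{i(j)}$ is a wall, and in the interior otherwise. Then $\sigma_j(H_{i(j)})=1$. If the opposite closed halfspace is in the list, it contains all four corners.

A hyperplane can be displaced independently at two distinct points. So we can move the wire of terminal $j$ by $O(\varepsilon)$ until it avoids all corners and one of its closed sides $K_j$ satisfies
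$$\sigma_j(K_j)=1,\qquad\sigma_h(K_j)=-\epsilon_j,$$
where $h$ is the hub of $j$. For small $\varepsilon$, the wire stays remote and cuts no other site.

The *frames* of a site are the $p+2$ level sets of $\ell_1,\dots,\ell_p$ through its corners. They are remote for small $\varepsilon$. We extend the list of halfspaces by $H_0$, the $K_j$, and two halfspaces for each frame or slab $E$, with intersection $E$. This adds $O(|\mathcal F|+1)$ halfspaces.

Apart from the cases specified above, every halfspace in the list contains no corner of a given site, or all four, or two adjacent ones. For an objective $f$ on the extended patterns, let $\sigma_j(f)$ be the signed sum of $f^\top\chi(z)$ over the corners of site $j$. For a form $\varphi$ with hub $h$ and terminals $j$, we obtain
$$\sigma_j(f)=f_{i(j)}+f_{K_j},\qquad\sigma_h(f)=-\sum_j\epsilon_jf_{K_j},\qquad\varphi(f)=\sigma_h(f)+\sum_j\epsilon_j\sigma_j(f).\tag{4}$$

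*Step 3 (the face).* For a frame or slab $E=H\cap H'$, put $\chi_E=\chi_H+\chi_{H'}-1$. A weak pattern at $z$ has $\chi_E\le1$, and has $\chi_E=0$ if $z\notin E$.

A point lies in at most one frame of each direction and in at most one slab. A point on $p$ frames is within $O(\varepsilon)$ of $G$. Hence, for small $\varepsilon$, the points that lie in $p+1$ of the sets $E$ are exactly the corners. The maximum of
$$(p+1)\chi_{H_0}+\sum_E\chi_E$$
over the weak patterns on $\Sigma$ is thus $p+1$. Its maximizers are of two kinds:

- weak patterns at points of $\Sigma\cap H_0$ that have $\chi_{H_0}=1$;
- weak patterns at a corner $z$ that agree with $\chi(z)$, except possibly on walls.

*Claim 1.* Let $\beta\in\mathbb R$, and let all forms in $\mathcal F$ vanish on $f\in\mathbb R^M$. Then $f$ extends to an affine objective that equals $\sum_{i\in[M]}f_i\chi_i$ on patterns of the first kind, and equals $\beta$ at $\chi(z)$ for every corner $z$.

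*Proof of claim.* Set $f_{K_j}=-f_{i(j)}$. Wires are remote, so these terms are constant on patterns of the first kind, and we subtract that constant. By (4), the signed sum of the objective on each site is now zero. The indicators of the four sides of a site span all functions on its corners with signed sum zero. On the maximizers, these indicators are functions $\chi_E$, and they vanish at other sites and on patterns of the first kind. Adding a suitable combination of them makes all corner values equal to $\beta$. ◇

Apply Claim 1 to the incidence vector of the walls, with $\beta$ equal to the number of walls containing a point of $Z$. Among the two kinds of patterns, the resulting objective is maximized exactly on $\chi(V)$, where $V$ consists of $Z$ and the corners. So $\chi(V)$ is the vertex set of a face, and Lemma 2 gives $S$ and $F$.

Property 1 follows from Claim 1. For property 2, the signs of a site sum to zero, so $|\sigma_j(f)|$ is at most the sum of $\delta(f,\cdot)$ over the four vertices of $F$ given by its corners. By (4), for $\varphi\in\mathcal F$ we may take $w^\varphi$ to be the average of the at most 16 vertices belonging to its sites. For $f[z]-f[z']$, take the midpoint of the two corresponding vertices. □

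## 4 A hard dataset for depth 1 trees

We now build a dataset that satisfies the conditions of Lemma 1. On a suitable face, a nearly constant objective must have some of its coefficients close to a multiple of a prescribed vector $\alpha$. We choose $\alpha$ so that integer vectors cannot achieve this over an exponential range of multiples. A system of halfspaces then amplifies the rounding error.

Let $q$ be a large integer, and put
$$d=p-1,\qquad A=\{0,\dots,q-1\}^d,\qquad I=A\times\{0,2,\dots,2q-2\},\qquad n=|I|=q^p .$$
Note that $q^{d/2}=n^{1/2-1/(2p)}$. For $(s,\tau)\in\mathbb R^d\times\mathbb R$, define $v(s,\tau)\in\{0,1\}^I$ by
$$v(s,\tau)_{a,c}=1\iff c\le\tau-\|s-a\|_2^2/q<c+1 .$$
The quadratic term makes this condition depend only on $(s-a,\tau-c)$. This is the device that Bluestein [3] used to turn a Fourier transform into a convolution.

We use restricted invertibility [5] in the following form, due to Spielman and Srivastava [16]. If $M_0$ vectors $y^j\in\mathbb R^k$ satisfy $\sum_jy^j(y^j)^\top=\mathrm{Id}$, then some $\lfloor k/4\rfloor$ of them satisfy $\|\sum_jr_jy^j\|_2^2\ge\frac{k}{4M_0}\|r\|_2^2$ for all coefficient vectors $r$. The first half of the next proof is a Fourier version of Alexander's inequality [1].

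**Lemma 4.** *There are constants $J\in\mathbb N$ and $c_1>0$ such that, for all large $q$, there are $m$ vectors $v^j=v(s^j,\tau^j)$, with $n/10\le m\le n$, that satisfy*
$$\Big\|\sum_{j\in[m]}r_jv^j\Big\|_2\ge c_1q^{d/2}\|r\|_2\qquad\text{for all }r\in\mathbb R^m.$$
*The parameters $(s^j,\tau^j)$ lie in $J^{-1}\mathbb Z^p$ and have coordinates $O(q)$.*

*Proof.* Let $\Omega=[0,2q)^d\times[0,(4d+2)q)$. Define $\mathcal V:\mathbb R^I\to L^2(\Omega)$ by $(\mathcal Vy)(s,\tau)=v(s,\tau)^\top y$. For $s\in[0,2q)^d$, the vector $v(s,\tau)$ vanishes unless $(s,\tau)\in\Omega$.

Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$ and $\hat y_a(\omega)=\sum_cy_{a,c}\,\mathrm e(-\omega c)$. The Fourier transform of $\mathcal Vy$ in $\tau$ has modulus
$$\Big|\frac{\sin\pi\omega}{\pi\omega}\Big|\cdot\Big|\sum_{a\in A}\hat y_a(\omega)\,\mathrm e(-\omega\|a\|_2^2/q)\,\mathrm e(2\omega a^\top s/q)\Big| .$$
For $\omega\in[1/4,3/4]$, the first factor is at least $1/4$. The functions $\mathrm e(2\omega a^\top s/q)$ are orthogonal on the cube $[0,q/(2\omega))^d\subseteq[0,2q)^d$, whose side is at least $2q/3$. Since all $c$ are even, $\int_{1/4}^{3/4}|\hat y_a|^2=\frac12\sum_cy_{a,c}^2$. Plancherel's theorem gives
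$$\|\mathcal Vy\|^2\ge\lambda\|y\|_2^2,\qquad\lambda=\tfrac1{32}(2q/3)^d .$$

Define $\tilde{\mathcal V}$ in the same way, but first round the coordinates of $(s,\tau)$ down to multiples of $1/J$. This changes $\tau-\|s-a\|_2^2/q$ by at most $(4d+1)/J$. For fixed $s$, each entry of $v$ therefore changes on a set of $\tau$ of measure $O(1/J)$. The squared Hilbert–Schmidt norm of $\mathcal V-\tilde{\mathcal V}$ is thus $O(nq^d/J)$, which is at most $\lambda n/8$ for a large constant $J$.

At most $n/2$ singular values of $\mathcal V-\tilde{\mathcal V}$ exceed $\sqrt\lambda/2$. So there is a subspace $U$ of dimension $k\ge n/2$ on which
$$\sum_{(s,\tau)\in\Omega\cap J^{-1}\mathbb Z^p}\big(v(s,\tau)^\top y\big)^2=J^p\|\tilde{\mathcal V}y\|^2\ge\frac\lambda4\|y\|_2^2 .$$
The sum has $M_0=O(n)$ terms. Let $\Gamma$ be the operator of this quadratic form on $U$, and let $\Pi$ be the orthogonal projection onto $U$. Apply restricted invertibility to the vectors $\Gamma^{-1/2}\Pi v(s,\tau)$. The $m=\lfloor k/4\rfloor$ selected vectors $v^j$ satisfy
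$$\Big\|\sum_jr_jv^j\Big\|_2^2\ge\frac\lambda4\cdot\frac k{4M_0}\|r\|_2^2 .\qquad\square$$

For bits $b_1,\dots,b_{2m}$, define
$$\alpha_{2m+1}=0,\qquad\alpha_j=(b_j+\alpha_{j+1})/4\quad(j\in[2m]),\qquad\alpha=(\alpha_1,\dots,\alpha_m).\tag{5}$$
The entries of $\alpha$ have long expansions, but they share their digits. This makes them cheap to compute.

A *program* has one input variable, followed by *gates* of the forms $y=0$, $y=x\pm x'$ and $y=x/2$, where $x$ and $x'$ are earlier variables. The *errors* of these gates are the linear forms $y$, $y-(x\pm x')$ and $y+y-x$. For an arbitrary assignment to all the variables, each variable equals its exact value, computed from the input, plus a fixed linear combination of errors. The sum of the absolute coefficients in this combination is the *sensitivity* of the variable.

We use the following theorem of Cantor and Kaltofen [7]. Two polynomials of degree less than $n$ over any ring can be multiplied by a bilinear circuit of depth $O(\log n)$, with $O(n\log n)$ multiplications and $O(n\log n\log\log n)$ additions and subtractions.

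**Lemma 5.** *There is an integer $L=O(\log n)$, independent of the bits, and a program with $O(n\log^2n)$ gates that maps the input $x$ to the vector*
$$x\,2^{-L}\sum_{j\in[m]}\alpha_jv^j\in\mathbb R^I .$$
*Every output has sensitivity at most $2$.*

*Proof.* Recurrence (5) computes all the numbers $x\alpha_j$ with $O(n)$ gates. Each step takes sensitivity $\sigma$ to at most $(\sigma+4)/4$, so these variables have sensitivity at most $2$.

Split the parameters $(s^j,\tau^j)$ into their $J^p$ classes modulo $\mathbb Z^p$. Within a class, the map $r\mapsto\sum_jr_jv^j$ is a restriction of a convolution with a fixed $0/1$ array, on a $p$-dimensional box of side $O(q)$. Encode the positions in the box as integers in a sufficiently large base $O(q)$. The convolution becomes multiplication by a fixed $0/1$ polynomial of degree $O(n)$.

In the circuit of [7], each multiplication now has one factor that is a fixed integer of absolute value $n^{O(1)}$. Replace it by $O(\log n)$ additions and subtractions. No path contains two multiplications, so this part of the program has $O(n\log^2n)$ gates and depth $O(\log n)$. After summing over the classes, the outputs have sensitivity at most $2^L$, for some $L=O(\log n)$ independent of the bits.

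Finally, halve each output $L$ times. Each halving takes sensitivity $\sigma$ to at most $(\sigma+1)/2$. □

**Lemma 6.** *There is a constant $\eta>0$ such that, for all large $q$, some choice of the bits satisfies*
$$\Big\|\sum_{j\in[m]}(f_j-\xi\alpha_j)v^j\Big\|_1>\eta^2q^{d/2}n$$
*for all $f\in\mathbb Z^m$ and all $\xi\in2^{-L}\mathbb Z$ with $1\le|\xi|\le2^{m/20}$.*

*Proof.* By symmetry, we may assume that $\xi>0$. Let $\mathcal K$ be the set of $r\in\mathbb R^m$ with $\|\sum_jr_jv^j\|_1\le\eta^2q^{d/2}n$.

*Claim 2.* For small $\eta$, there is a set $Y$ of at most $2^{m/20}$ points such that every point of $\mathcal K$ is at Euclidean distance less than $\sqrt m/48$ from $Y$.

*Proof of claim.* For $r\in\mathcal K$, divide $\sum_jr_jv^j$ by $\eta q^{d/2}$ and round each entry toward zero. The result is an integer vector of $\ell_1$-norm at most $h=\lfloor\eta n\rfloor$. There are at most $2^h\binom{n+h}h$ such vectors, and this is at most $2^{m/20}$ for small $\eta$. By Lemma 4, two points with the same result are at distance at most $2\eta\sqrt n/c_1$, which is less than $\sqrt m/48$ for small $\eta$. Choose one point of $\mathcal K$ for each result that occurs. ◇

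Now choose the bits independently and uniformly.

*Claim 3.* Fix $y\in\mathbb R^m$ and $\xi\in[1,2^{m/20}]$. The probability that $\xi\alpha$ is at distance less than $\sqrt m/48$ from $y+\mathbb Z^m$ is at most $e^{-m/8}$.

*Proof of claim.* Choose $k\in\{0,\dots,m\}$ with $\beta=\xi4^{-k-1}\in(1/8,1/2]$. Given $b_1,\dots,b_{j+k-1}$, the number $\xi\alpha_j$ lies in $[x,x+\beta/3]$ if $b_{j+k}=0$, and in $[x+\beta,x+4\beta/3]$ if $b_{j+k}=1$. Here $x$ depends only on the given bits.

Modulo one, these two intervals are more than $1/12$ apart. So one value of $b_{j+k}$, determined by the earlier bits, guarantees that $\xi\alpha_j$ is at distance at least $1/24$ from $y_j+\mathbb Z$. For $j\in[m]$, the events that $b_{j+k}$ takes this value are independent and have probability $1/2$. By Hoeffding's inequality, at least $m/4$ of them occur, except with probability $e^{-m/8}$. In that case the distance is at least $\sqrt m/48$. ◇

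There are at most $2^{L+m/10}$ pairs $(\xi,y)$ with $y\in Y$, and $2^{L+m/10}e^{-m/8}<1$ for large $q$. Hence some choice of the bits avoids all the events in Claim 3. For this choice, Claim 2 shows that $\xi\alpha-f\notin\mathcal K$ for all admissible $\xi$ and $f$. □

**Theorem 1.** *Fix $p\ge2$. There is $c_2>0$ such that the following holds for all large $N$, with some $n=\Theta(N/\log^2N)$. There are a dataset of $N$ points in general position, a split set $S$, a point $\bar w\in\operatorname{conv}(S)$ and a signed standard unit vector $u$ such that*

1. *$\bar w+\varepsilon u\notin\operatorname{conv}(S)$ for all $\varepsilon>0$;*
2. *$\delta(f,\bar w)\ge c_2n^{1/2-1/(2p)}$ for all $f\in\mathbb Z^N$ with $2^{n/400}\le f^\top u\le2^{n/200}$.*

*Proof.* We apply Lemma 3 with
$$Z=\{z(a,c):a\in A,\ c\in\{0,\dots,2q-1\}\},\qquad z(a,c)=(a,\ c+\|a\|_2^2/q).$$

*The halfspaces.* Let $\psi(z)=z_p+\sum_{l\in[d]}q^{l+1}z_l$. For large $q$, this function maps the segments $\{a\}\times[-1,(d+2)q]$, $a\in A$, injectively onto disjoint intervals. The walls are:

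- both closed sides of each hyperplane $z_l=k$, for $l\in[d]$ and $k\in\{0,\dots,q-1\}$;
- the halfspaces $z_p\ge-1$ and $z_p\le(d+2)q$;
- the halfspaces $H_z^-=\{\psi\le\psi(z)\}$ and $H_z^+=\{\psi\ge\psi(z)\}$, for $z\in Z$.

A point lies in the largest number of walls exactly when it is on one of the segments and its $\psi$-value is in $\psi(Z)$. This holds exactly for the points of $Z$.

For $j\in[m]$, the condition $c\le\tau^j-\|s^j-a\|_2^2/q$ is a linear inequality in $z(a,c)$. Let $H_j$ be a halfspace that contains exactly the points of $Z$ satisfying it. Also add one halfspace disjoint from $Z$ for each variable of the program in Lemma 5, using the bits of Lemma 6. Choose all these non-walls with generic boundaries. We write $f_{\mathrm{in}}$ and $f_{\mathrm{out}(a,c)}$ for the coefficients of the halfspaces that represent the input and the outputs.

*The forms.* For $(a,c)\in I$, put $z=z(a,c)$ and $z'=z(a,c+1)$. These two points are consecutive in the $\psi$-order of $Z$, so
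$$f[z]-f[z']=\sum_{j\in[m]}f_jv^j_{a,c}+f_{H_z^-}-f_{H_{z'}^+}.\tag{6}$$
Let $\mathcal F$ consist of the errors of all gates, together with the forms
$$f_{H_z^-}-f_{H_{z'}^+}+f_{\mathrm{out}(a,c)}\qquad((a,c)\in I).\tag{7}$$
All these forms vanish on the incidence vector of the walls. There are $O(n\log^2n)$ halfspaces and forms. Thus, for large $N$, we can choose $q$ with $n=\Theta(N/\log^2N)$ so that Lemma 3 applies. It gives $S$ and $F$.

*Property 2.* For $f\in\mathbb R^N$, put $\xi=2^{-L}f_{\mathrm{in}}$ and
$$\rho(f)=\sum_{j\in[m]}(f_j-\xi\alpha_j)v^j .$$
The entry $\rho(f)_{a,c}$ equals (6) minus (7), plus the deviation of $f_{\mathrm{out}(a,c)}$ from its exact value. By Lemma 5, it is a combination of forms covered by Lemma 3(2), with absolute coefficients summing to at most $4$. Summing over $I$ gives
$$\|\rho(f)\|_1\le\sum_\varphi\mu_\varphi\,\delta(f,w^\varphi),$$
where the numbers $\mu_\varphi\ge0$ do not depend on $f$ and sum to at most $64n$. Let $\bar w\in F$ be the average of the points $w^\varphi$ with weights $\mu_\varphi$. Since $\delta(f,\cdot)$ is affine and nonnegative on $F$,
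$$\|\rho(f)\|_1\le64n\,\delta(f,\bar w).$$
Suppose that $f$ is integer and $2^{n/400}\le|f_{\mathrm{in}}|\le2^{n/200}$. Then $1\le|\xi|\le2^{m/20}$ for large $n$, and Lemma 6 gives $\delta(f,\bar w)\ge\eta^2q^{d/2}/64$. This proves property 2 for both $u=e_{\mathrm{in}}$ and $u=-e_{\mathrm{in}}$.

*Property 1.* Set $f_{\mathrm{in}}=1$, give every program variable its exact value, and set $f_j=2^{-L}\alpha_j$ for $j\in[m]$. For each pair $z,z'$ in (6), set $f_{H_z^-}=-f_{\mathrm{out}(a,c)}$. Set the remaining coefficients to zero for now. All forms in $\mathcal F$ vanish, and $f[z]=f[z']$ for each pair.

The coefficients $f_{H_z^+}$ of the lower points $z$ occur in no form of $\mathcal F$ and in no difference (6). By adjusting them in increasing $\psi$-order, we make $f[\cdot]$ constant on $Z$. Lemma 3(1) now gives an objective that is constant on $F$ and has $f_{\mathrm{in}}=1$.

Add a small multiple of it to an objective that exposes $F$. For a suitable multiple, the sum $f^*$ still exposes $F$ and has $f^*_{\mathrm{in}}\ne0$. Choose $u=\pm e_{\mathrm{in}}$ so that $(f^*)^\top u>0$. Since $\bar w\in F$, property 1 follows. □

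## 5 Chvátal rank for trees of arbitrary depth

The dataset of Theorem 1 is hard at every depth.

**Theorem 2.** *Fix $p\ge2$ and $D\ge1$. There is $\kappa>0$ such that, for all large $N$, some dataset of $N$ points in general position has the following property. Let $Q\supseteq S_D$ be a rational polytope defined by inequalities $f^\top w\le g$ with $f$ integer and $\|f\|_\infty\le2^{\kappa N/\log^2N}$. Then $Q^{(k)}\ne W_D$ for all*
$$k\le\kappa\,(N/\log^2N)^{3/2-1/(2p)}.$$

*Proof.* Take $S$, $\bar w$ and $u$ from Theorem 1. Let $\iota$ send a vector of $S$ to the routing that applies this split at the root and sends every point left at all other branch nodes. The map $\iota$ is affine with integer coefficients, and $\iota(S)\subseteq S_D$. Its linear part sends $u$ to a vector $\tilde u$ with $2D$ nonzero entries, each equal to $\pm1$.

We check the conditions of Lemma 1 for $S_D$, $\iota(\bar w)$ and $\tilde u$. Condition 1 holds because the projection onto the coordinates that define $S$ maps $W_D$ to $\operatorname{conv}(S)$ and inverts $\iota$. For condition 2, an integer objective pulls back under $\iota$ to an integer objective plus a constant. Maximizing over $S_D$ instead of $\iota(S)$ can only increase $\delta$. So condition 2 holds with
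$$\gamma=c_2n^{1/2-1/(2p)},\qquad B=2^{n/400},\qquad T=2^{n/200}.$$
For small $\kappa$, every defining inequality of $Q$ satisfies $f^\top\tilde u\le2D\|f\|_\infty\le B$. Lemma 1 shows that $\Omega(\gamma n)=\Omega(n^{3/2-1/(2p)})$ rounds are needed. □

We turn to the upper bound. The *hereditary discrepancy* of $S\subseteq\{0,1\}^\nu$ is the least $\gamma$ such that every subset of $[\nu]$ is the support of a vector $r\in\{0,\pm1\}^\nu$ with $|r^\top w|\le\gamma$ for all $w\in S$. The next proof follows the scaling induction of Eisenbrand and Schulz [10]. The change is that odd coefficients are rounded according to such a vector $r$.

**Lemma 7.** *Let $Q\subseteq[0,1]^\nu$, $\nu\ge2$, be a rational polytope whose set $S$ of integer points is nonempty and has hereditary discrepancy at most the integer $\gamma\ge1$. Then $Q$ has rank $O(\gamma\nu\log\nu)$.*

*Proof.* Let $f\in\mathbb Z^\nu$, and let $\Phi$ be a face of the cube. Write $\mu(f,\Phi)$ for the maximum of $f$ on $S\cap\Phi$, with $\max\emptyset=-\infty$. Say that $(f,\Phi)$ is *settled at round $k$* if $f^\top w\le\mu(f,\Phi)$ for all $w\in Q^{(k)}\cap\Phi$. If $\Phi$ is a vertex, the pair is settled at round zero.

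*Claim 4.* Let $\dim\Phi\ge1$, and let $(f,\Psi)$ be settled at round $k$ for every facet $\Psi$ of $\Phi$. Let $g\ge1$ be an integer. Suppose that either $S\cap\Phi=\emptyset$, or $f^\top w\le\mu(f,\Phi)+g$ on $Q^{(k)}\cap\Phi$. Then $(f,\Phi)$ is settled at round $k+2g$.

*Proof of claim.* A polytope in the relative interior of $\Phi$ has empty closure, because some coordinate lies strictly between $0$ and $1$ on it. If $S\cap\Phi=\emptyset$, this applies to $Q^{(k)}\cap\Phi$ itself.

Otherwise it applies to the face of $Q^{(k)}\cap\Phi$ on which $f^\top w=\mu(f,\Phi)+g$. Since closures commute with taking faces, one round makes the inequality strict. A second round lowers its right-hand side by one. Repeat this $g$ times. ◇

First let $f\in\{0,\pm1\}^\nu$. We show by induction on $\|f\|_1+\dim\Phi$ that $(f,\Phi)$ is settled at round $2(\|f\|_1+\dim\Phi)$. If $f\ne0$, obtain $f'$ by replacing one nonzero entry by zero. Once $(f',\Phi)$ is settled, we have $f^\top w\le\mu(f,\Phi)+1$ on what remains of $Q\cap\Phi$, so Claim 4 applies with $g=1$. For $f=0$ it applies directly. All these pairs are therefore settled at round $4\nu$.

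Next we show, by induction on $j+\dim\Phi$, that $(f,\Phi)$ is settled at round $4\nu+4\gamma(j+\dim\Phi)$ whenever $\|f\|_\infty\le2^j$. The cases $j=0$ and $\dim\Phi=0$ are done. Otherwise choose $r\in\{0,\pm1\}^\nu$ whose support is the set of odd entries of $f$, with $|r^\top w|\le\gamma$ on $S$. Then $f=2f'+r$, where $f'$ is integer and $\|f'\|_\infty\le2^{j-1}$. Once $(f',\Phi)$ and $(r,\Phi)$ are settled, every remaining point of $Q\cap\Phi$ satisfies
$$f^\top w\le\mu(f-r,\Phi)+\mu(r,\Phi)\le\mu(f,\Phi)+2\gamma .$$
Claim 4 with $g=2\gamma$ completes the induction.

By Cramer's rule, $\operatorname{conv}(S)$ is described by inequalities whose normals are integer vectors with entries $2^{O(\nu\log\nu)}$. Take $j=O(\nu\log\nu)$ and $\Phi=[0,1]^\nu$. □

**Theorem 3.** *Fix $p\ge2$ and $D\ge1$. For every dataset of $N\ge2$ points, every rational polytope in the unit cube whose integer points are $S_D$ has rank $O(N^{3/2-1/(2p)}\log^{3/2}N)$.*

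*Proof.* Consider a set system on at most $N$ points in which any $k$ sets divide the points into $O(k^p)$ classes according to membership. Matoušek, Welzl and Wernisch [12] proved that there is a $\pm1$ coloring of the points whose sum on every set is $O(N^{1/2-1/(2p)}\sqrt{\log N})$ in absolute value.

The datapoints that visit a given node are those in an intersection of at most $D$ halfspaces. Any $k$ such intersections involve at most $Dk$ hyperplanes, so they define $O(k^p)$ classes.

Given a set of coordinates $(i,t)$, apply the theorem separately for each node $t$, to the datapoints $i$ for which $(i,t)$ is in the set. Summing over the $2^{D+1}-1$ nodes shows that $S_D$ has hereditary discrepancy $O(N^{1/2-1/(2p)}\sqrt{\log N})$. Now apply Lemma 7 with $\nu=(2^{D+1}-1)N$. □

The polytope $R_D$ satisfies the assumptions of both Theorem 2 and Theorem 3, which gives the following.

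**Corollary 1.** *For fixed $p\ge2$ and $D\ge1$, the largest Chvátal rank of $R_D$ over datasets of $N$ points is*
$$\Omega\big(N^{3/2-1/(2p)}/\log^3N\big)\qquad\text{and}\qquad O\big(N^{3/2-1/(2p)}\log^{3/2}N\big).$$
*The same bounds hold when the maximum is restricted to datasets in general position.*
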